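\documentclass{llncs}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\cmp}{\mathbin{;}}
\newcommand{\conv}{^{\smile}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\p}[1]{\mathsf{#1}}
\newcommand{\la}{\mathtt{a}}
\newcommand{\lb}{\mathtt{b}}
\newcommand{\ls}{\mathtt{s}}
\newcommand{\lend}{\mathtt{e}}
\newcommand{\gt}[1]{\lfloor #1\rfloor}

\begin{document}

\title{Coherent finite models through terminating graph saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Suppose that a finite set of graph rules gives every finite graph a finite least consequence graph, or universal model.
We show that these finite graphs can be chosen functorially, so that they are compatible with all insertions, renamings and merges in the data.
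We then show that every computable functor that extends finite graphs is computed by a finite set of graph rules with helper labels.
These rules start from an input whose vertices are marked, stop in whatever order they are applied, and write the result in a fresh copy of the labels, up to duplicate vertices that they also identify.
Plain saturation can therefore build the finite models, without deleting anything.
Rewriting the rules within their own labels does not achieve this.
We give four sentences that always have finite least consequence graphs, although every equivalent finite set of graph rules has an input on which no order of application stops.
\end{abstract}

\section{Introduction}

An information system that restores its invariants by adding data needs this repair to end.
Joosten~\cite{Joosten} proposes graph saturation for such repairs.
The invariants are translated to graph rules, and the rules are applied until the data has become a least consequence graph, which satisfies the invariants and assumes nothing beyond them.
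Some invariants only have infinite least consequence graphs, and then saturation cannot stop.
But saturation can also run forever when every input has a finite one.

Joosten observes that rules may be combined into larger rules without harming correctness.
This suggests a question: if finite least consequence graphs always exist, can we change the rules so that saturation finds them?
The difficulty is that saturation never takes anything back.
It may act on one part of the data before it has looked at the rest, and whatever it adds must satisfy the invariants as well.
So the repairs of all parts of the data have to fit together.
We show that they can be made to fit, and that the answer to the question depends on whether new labels are allowed.

\subsection{Approach}

Call a set of rules \emph{finitary} if every finite graph has a finite least consequence graph.
For graphs with ordered vertices, compatible repairs can then be chosen by induction over subgraphs.
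We remove the order by taking a product over all ways of merging and ordering the vertices.
The result is a functor with finite values.

Graph rules cannot test whether two vertices are different, so they cannot simply run a program for this functor.
Our rules split cases on each question `is $x$ equal to $y$?', and run the program in every case.
A vertex of the output is a decision tree that names a vertex in each case.
The rules keep those trees whose names agree across cases.

\subsection{Related Work}

\paragraph{The Chase.}
In database theory, graph rules are existential rules over binary predicates, saturation is the restricted chase, and least consequence graphs are universal models.
The core chase of Deutsch, Nash and Remmel~\cite{DNR} stops exactly when a finite universal model exists.
It does so by repeatedly replacing the whole structure with its core.
There are finitary rule sets with an input on which no restricted chase stops~\cite{GO,CLMT}.
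This separation concerns the rules as written.
For instance, the example in~\cite[Theorem~13]{CLMT} is equivalent to the single rule $P(x,y)\to P(y,x)$, on which every chase stops.
Our separation holds for all equivalent finite rule sets.

\paragraph{Expressive Power.}
The closest work is by Bourgaux, Carral, Kr\"otzsch, Rudolph and Thomazo~\cite{BCKRT}.
They express every decidable Boolean query that is closed under homomorphisms by rules with a terminating restricted chase.
Hence the core chase answers no more queries than the restricted chase.
That result leaves open whether the restricted chase can build a model of the original rules, since a graph can give the right answers and still violate the rules.
We extend their result from truth values to graphs.
From them we take the idea of guessing equalities and running a machine under each guess.
The representation of sets by vertices with loops, and the use of an absorbing vertex to block rules, follow Kr\"otzsch, Marx and Rudolph~\cite{KMR}.
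Our termination proof needs no fairness.
On the other hand, the theorem of~\cite{BCKRT} also covers inputs that contain helper predicates, and ours does not.

\paragraph{Natural Constructions.}
Functorial universal models are well known if they may be infinite.
They come from the Skolem chase or the small object argument, see Forssell and Lumsdaine~\cite{FL}.
These constructions need not be finite for finitary rules.
Indeed, a Skolem chase that always stops has polynomial size~\cite{Marnette}.
Minimal constructions, in turn, often fail to be functorial, as is known for injective hulls~\cite{AHRT}.
Our induction over subgraphs is the usual one for diagrams over a direct category~\cite[Chapter~5]{Hovey}, and our product is modelled on the formula for a right Kan extension.

\subsection{Contributions and Paper Outline}

Section~\ref{sec:background} gives the definitions.
Section~\ref{sec:coherent} shows that a finitary set of rules has a computable functorial choice of finite least consequence graphs (Theorem~\ref{thm:functor}).
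Sections~\ref{sec:program} and~\ref{sec:rules} realise every computable extension functor by rules that stop on all marked inputs and write their output in fresh labels (Theorem~\ref{thm:realise}).
Together these results characterise the finitary rule sets (Corollary~\ref{cor:main}).
Section~\ref{sec:negative} shows that rules over the original labels do not suffice (Theorem~\ref{thm:negative}).
We conclude in Section~\ref{sec:conclusion}.

\section{Background and Problem Statement}\label{sec:background}

We use the terminology of~\cite{Joosten}.
All sets of labels and all sets of rules are finite.

\begin{definition}[Graph, Embedding]
A \emph{graph} $G$ over the labels $\LL$ has a set of vertices $V(G)$ and a set of edges $(l,x,y)\in\LL\times V(G)\times V(G)$.
An \emph{embedding} $G\to H$ is a map on vertices that takes edges to edges with the same label.
It need not be injective.
\end{definition}

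\begin{definition}[Graph Rule, Least Consequence Graph, Finitary]
A \emph{graph rule} $(A,B)$ consists of a finite graph $B$ and a subgraph $A$.
It is \emph{maintained} in $G$ if every embedding $A\to G$ extends to $B$.
A \emph{consequence graph} for a set of rules $\RR$ is a graph in which all rules of $\RR$ are maintained.
A consequence graph $G$ is a \emph{least consequence graph} of a subgraph $S$ if every embedding of $S$ in a consequence graph extends to $G$.
We call $\RR$ \emph{finitary} if every finite graph has a finite least consequence graph.
\end{definition}

\begin{definition}[Step, Run]
A \emph{step} from $G$ picks a rule $(A,B)$ and an embedding $f:A\to G$ that does not extend to $B$.
It glues a copy of $B$ to $G$ along $f$, with new vertices for those outside $A$.
A \emph{run} is a finite or infinite sequence of steps.
We impose no fairness condition.
\end{definition}

Algorithm~1 of~\cite{Joosten} produces one particular run.
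The union of its graphs is a least consequence graph of the starting graph~\cite[Lemma~9]{Joosten}.

A \emph{sentence} is an equation, or an inclusion $\sqsubseteq$, between terms built from labels by composition~($\cmp$), intersection~($\sqcap$) and converse~($\conv$).
The labels then include $\id$, $\top$ and $\bot$, and we will not need constants.
A nonempty graph is \emph{standard} if these three labels are the identity, the full relation and the empty relation.
A \emph{model} of a set of sentences $\TT$ is a standard graph in which $\TT$ holds.
Section~4 of~\cite{Joosten} turns a finite $\TT$ into a set of graph rules $\RR_\TT$.
Its consequence graphs are the nonempty graphs in which $\TT$ holds, $\top$ is full, and $\id$ is an equivalence relation and a congruence for all labels.

For a map $\nu$ from a set $Y$ onto $V(G)$, let $\nu^*G$ be the graph on $Y$ that has the edge $(l,x,y)$ exactly if $G$ has the edge $(l,\nu(x),\nu(y))$.
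It arises from $G$ by duplicating vertices.

\begin{lemma}\label{lem:closure}
A direct product of consequence graphs is a consequence graph.
If $G$ is a consequence graph, then so is $\nu^*G$.
\end{lemma}
\begin{proof}
In a product, extend an embedding of $A$ in each coordinate.
For $\nu^*G$, compose the embedding with $\nu$, extend it in $G$, and pick any preimages for the remaining vertices of $B$.\qed
\end{proof}

\begin{lemma}\label{lem:search}
If $\RR$ is finitary, a finite least consequence graph of a given finite graph $S$ can be computed.
\end{lemma}
\begin{proof}
Run Algorithm~1 from $S$, and at the same time enumerate the finite consequence graphs that contain $S$.
Stop when one of them has an embedding in a graph of the run that fixes $S$.
Such a graph is least, because the union of the run is.
The search ends, because a finite least consequence graph embeds in that union, and hence in one of its stages.\qed
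\end{proof}

The choices made by this search for different graphs are unrelated.
We want a change to the data to induce a change to its repair, in a way that does not depend on how the change is divided into smaller ones.

\begin{definition}[Extension Functor]
An \emph{extension functor} $F$ assigns to each finite graph $S$ over $\LL$ a finite graph $F(S)$ over $\LL$ that contains $S$.
It assigns to each embedding $\varphi:S\to S'$ an embedding $F(\varphi):F(S)\to F(S')$ that extends $\varphi$, and it preserves identities and composition.
It is \emph{computable} if both assignments are computable on graphs with vertex sets of the form $\{0,\dots,k-1\}$.
\end{definition}

Taking the smallest repair does not give a functor.
Consider the sentence $\mathtt r\sqsubseteq\mathtt i\cmp\mathtt i\conv$ from the example in~\cite{Joosten}, which says that roommates inhabit a common room.
Let $S$ be a single $\mathtt r$-edge, and let $S'$ be the model that gives these two people two common rooms.
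Let $\iota:S\to S'$ be the inclusion, and let $\sigma$ swap the rooms.
Suppose that $F(S)$ is a consequence graph and $F(S')=S'$.
From $\sigma\iota=\iota$ we get $\sigma F(\iota)=F(\iota)$.
So $F(\iota)$ sends a common room in $F(S)$ to a room fixed by $\sigma$, and there is none.
A functorial repair must therefore sometimes enlarge data that is already valid.

\begin{definition}[Marked Input, Output, Realises]\label{def:realise}
Let $\PP$ be a set of graph rules whose labels include $\LL$, a fresh copy $l'$ of each $l\in\LL$, and two further labels $\p{In}$ and $\approx$.
For a finite graph $S$ over $\LL$, the \emph{marked input} $S^\bullet$ is $S$ with an $\p{In}$-loop on every vertex.
The \emph{output} of a graph is the graph over $\LL$ on its vertices with an $\approx$-loop, whose $l$-edges are the $l'$-edges between these vertices.
We say that $\PP$ \emph{realises} $F$ if the following hold for every $S$:
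\begin{enumerate}
\item Every run from $S^\bullet$ is finite.
\item At the end of every maximal run the output is $\nu^*F(S)$, for a surjection $\nu$ that is the identity on $V(S)$.
Two output vertices are joined by $\approx$ exactly if $\nu$ identifies them.
\end{enumerate}
\end{definition}

So the output modulo $\approx$ is isomorphic to $F(S)$, whichever run is taken.

\section{Coherent Least Consequence Graphs}\label{sec:coherent}

Fix a finitary set of rules $\RR$.
An \emph{ordered graph} is a finite graph with a linear order on its vertices, and its subgraphs inherit the order.
An \emph{order embedding} is a strictly increasing embedding.

\begin{lemma}\label{lem:ordered}
One can compute a finite least consequence graph $C(D)$ of each ordered graph $D$, and an embedding $C(\varphi):C(D)\to C(D')$ extending each order embedding $\varphi:D\to D'$, such that identities and composition are preserved.
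\end{lemma}
\begin{proof}
The vertices of $C(D)$ will be those of $D$, together with formal pairs $(A,j)$.
Here $A$ is a subgraph of $D$, not necessarily induced, and $j<n(A)$ for a number $n(A)$ that is invariant under order isomorphism.
We use induction on the number of vertices plus the number of edges.
Put
\[ \partial D = D\cup\bigcup\{C(A)\mid A\text{ is a proper subgraph of }D\}. \]
If $V(D)=\{0,\dots,k-1\}$ with the usual order, let $C(D)$ be the least consequence graph of $\partial D$ given by Lemma~\ref{lem:search}.
Call its new vertices $(D,0),\dots,(D,n(D)-1)$.
Any other ordered graph is the image of exactly one such $D$ under exactly one order isomorphism $\varphi$.
We define $C(\varphi(D))$ by the renaming
\[ x\mapsto\varphi(x),\qquad (A,j)\mapsto(\varphi(A),j). \]
By induction this renaming takes $\partial D$ to $\partial\varphi(D)$.
So for every ordered graph $D$, the graph $C(D)$ is a least consequence graph of $\partial D$, and it contains $C(A)$ for each subgraph $A$ of $D$.

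For an order embedding $\varphi:D\to D'$, define $C(\varphi)$ by the same formula.
It is an isomorphism onto the subgraph $C(\varphi(D))$ of $C(D')$, and the formula respects identities and composition.

It remains to show that $C(D)$ is least over $D$.
Let $f$ embed $D$ in a consequence graph.
We visit the subgraphs $A$ of $D$ in order of size, and define $f$ on the pairs $(A,j)$ so that $f$ becomes an embedding on $C(A)$.
When we reach $A$, the map $f$ is already defined on $\partial A$.
It is an embedding there, since each edge of $\partial A$ lies in $A$ or in $C(B)$ for a proper subgraph $B$ of $A$.
Therefore it extends to $C(A)$.
The last subgraph visited is $D$.\qed
\end{proof}

A linear order cannot be pulled back along a map that merges vertices, but a total preorder can.
For a total preorder $q$ on $V(S)$, let $S/q$ be the ordered graph obtained by merging the vertices that $q$ ranks equally.
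Write $[x]_q$ for the class of $x$.

\begin{theorem}\label{thm:functor}
For every finitary set of graph rules there is a computable extension functor $W$ such that $W(S)$ is a least consequence graph of $S$, for every finite graph $S$.
\end{theorem}
\begin{proof}
Let $q$ range over the total preorders on $V(S)$, and put
\[ W(S)=\prod_q C(S/q). \]
This graph is finite, and it is a consequence graph by Lemma~\ref{lem:closure}.
The map $x\mapsto([x]_q)_q$ is an embedding of $S$.
It is injective because some $q$ is a linear order, and we use it to regard $S$ as a subgraph of $W(S)$.
For a linear $q$ we have $S/q\cong S$, so the projection on that coordinate embeds $W(S)$ in a least consequence graph of $S$ and fixes $S$.
Hence $W(S)$ is least.

Let $\varphi:S\to S'$ be an embedding and $q$ a total preorder on $V(S')$.
Let $\varphi^*q$ compare $x$ and $y$ as $q$ compares $\varphi(x)$ and $\varphi(y)$.
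Then $[x]_{\varphi^*q}\mapsto[\varphi(x)]_q$ is an order embedding $\varphi_q:S/\varphi^*q\to S'/q$.
Define
\[ \big(W(\varphi)(w)\big)_q = C(\varphi_q)(w_{\varphi^*q}). \]
Each coordinate is an embedding, so $W(\varphi)$ is one.
It extends $\varphi$ because $C(\varphi_q)$ extends $\varphi_q$.
Identities are clearly preserved.
Composition is preserved because $(\psi\varphi)^*q=\varphi^*\psi^*q$ and $(\psi\varphi)_q=\psi_q\circ\varphi_{\psi^*q}$.
All these objects are computable by Lemma~\ref{lem:ordered}.\qed
\end{proof}

\section{Translation from Functors to Logic Programs}\label{sec:program}

In this section and the next, $F$ is any computable extension functor, $S$ is a finite graph, and $V=V(S)$.
We describe $F(S)$ by a program that does not compare vertices itself, but is told which of them to treat as equal.
For an equivalence relation $r$ on $V$, let $\pi_r:S\to S/r$ be the quotient map.

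\begin{definition}[Chart, Name]
Let $r$ be a reflexive relation on $V$.
An \emph{$r$-chart} consists of a list $\bar x=(x_0,\dots,x_{k-1})$ in $V$ and a graph $A$ on $\{0,\dots,k-1\}$ such that:
\begin{itemize}
\item $(x_i,x_j)\notin r$ for all $i<j$, and
\item for each edge $(l,i,j)$ of $A$, there is an edge $(l,y,y')$ of $S$ with $(x_i,y)\in r$ and $(x_j,y')\in r$.
\end{itemize}
An \emph{$r$-name} is the symbol $\p{nil}$, or a triple $(\bar x,A,e)$ where $(\bar x,A)$ is an $r$-chart and $e$ is a vertex of $F(A)$.
\end{definition}

As $r$ is reflexive, the entries of $\bar x$ are distinct.
Suppose that $r$ is an equivalence relation.
Then a chart gives an embedding $\chi:A\to S/r$ with $\chi(j)=\pi_r(x_j)$, and we say that $(\bar x,A,e)$ \emph{denotes} $F(\chi)(e)$.
The name $\p{nil}$ denotes nothing.
For some chart $\chi$ is an isomorphism, so every vertex of $F(S/r)$ has a name.
For $x\in V$, let $\hat x$ be the name $((x),A,0)$ in which $A$ has no edges.
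It is an $r$-name for all $r$, and denotes $\pi_r(x)$ when $r$ is an equivalence relation.

\begin{definition}[World, Proper]
A \emph{world} is a pair $q=(q_1,q_2)$ of reflexive relations on $V$.
It is \emph{proper} if both are equivalence relations and $q_1\subseteq q_2$.
In that case, let $\pi:S/q_1\to S/q_2$ be the quotient map.

Let $t$ be a $q_1$-name, $t'$ a $q_2$-name, and $\lambda\in\LL\cup\{\approx\}$.
We write $q\vDash\lambda(t,t')$ if $q$ is not proper, or if $q$ is proper, the names denote vertices $e$ and $e'$, and $(\lambda,F(\pi)(e),e')$ is an edge of $F(S/q_2)$.
For $\lambda={\approx}$, this last condition is to be read as $F(\pi)(e)=e'$.
\end{definition}

A \emph{program} is a finite set of definite Horn clauses, with function symbols, in which each variable of a head occurs in the body.
The \emph{input facts} for $S$ and $q$ treat the vertices as constants.
They are $\p{In}(x)$ for $x\in V$, $l(x,y)$ for the edges of $S$, $\p{Yes}_i(x,y)$ for $(x,y)\in q_i$, and $\p{No}_i(x,y)$ for $(x,y)\in V^2\setminus q_i$.
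Input predicates may not occur in heads.
We write $\Pi(S,q)$ for the set of facts that the program $\Pi$ derives from them.
Fix an encoding of names as ground terms, of the form $\p{nil}$ or $\p{name}(\cdot)$.

\begin{lemma}\label{lem:program}
There is a program $\Pi$ such that, for all $S$ and $q$, the set $\Pi(S,q)$ is finite and contains
\begin{itemize}
\item $\p{Name}_i(t)$ exactly if $t$ is a $q_i$-name,
\item $\p{Own}(x,t)$ exactly if $x\in V$ and $t=\hat x$, and
\item $\p{Rel}_\lambda(t,t')$ exactly if $t$ is a $q_1$-name, $t'$ is a $q_2$-name, and $q\vDash\lambda(t,t')$.
\end{itemize}
The $\p{Name}_1$-facts are derivable without $\p{Yes}_2$ and $\p{No}_2$.
In a head, the argument of $\p{Name}_1$ is never a variable.
\end{lemma}
\begin{proof}
Consider a nondeterministic machine with finitely many stacks, which hold tagged vertices and symbols from a finite alphabet.
It has the usual stack instructions, and may copy vertices but not compare them.
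It can also push an arbitrary $x$ with $\p{In}(x)$, and \emph{test} an input fact on vertices at the top of its stacks.
A failed test ends the computation without output.
A configuration is a ground term.
Each instruction becomes a clause that derives the next configuration from the current one and at most one input fact.
Further clauses derive the output facts from final configurations, and for $\p{Name}_i$ they supply the outermost function symbol.
The machine is finitely branching.
So if all its computations are finite, K\"onig's lemma shows that finitely many facts are derived.

To guess a $q_i$-chart, the machine appends vertices to a list, and tests $\p{No}_i$ between every earlier entry and the new one.
A repeated vertex fails this test, so the loop ends.
The machine then guesses one of the finitely many graphs $A$, and guesses and tests a witness for each of its edges.
To produce $\p{Name}_i$, it outputs $\p{nil}$, or guesses a chart, computes $F(A)$ and picks a vertex.
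Producing $\p{Own}$ is immediate.

To produce $\p{Rel}_\lambda(t,t')$, the machine guesses a $q_1$-name $t$ and a $q_2$-name $t'$, and takes one of two branches.
In the first, it guesses at most three vertices and tests that they violate symmetry or transitivity of $q_1$ or $q_2$, or the inclusion $q_1\subseteq q_2$.
This can succeed exactly if $q$ is not proper.

The second branch requires $t=(\bar x,A,e)$ and $t'=(\bar x',A',e')$.
The machine guesses a $q_2$-chart $(\bar y,B)$ and embeddings $\alpha:A\to B$ and $\alpha':A'\to B$.
It tests all facts $\p{Yes}_2(x_j,y_{\alpha(j)})$ and $\p{Yes}_2(x'_j,y_{\alpha'(j)})$.
It then checks that $F(\alpha)(e)$ and $F(\alpha')(e')$ are related by $\lambda$ in $F(B)$.
Suppose that $q$ is proper, and let $\chi,\chi',\psi$ be the embeddings of the three charts.
The tests say that $\psi\alpha=\pi\chi$ and $\psi\alpha'=\chi'$.
Applying $F(\psi)$ shows that success implies $q\vDash\lambda(t,t')$.
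Conversely, if $q\vDash\lambda(t,t')$, the branch succeeds with a chart for which $\psi$ is an isomorphism.\qed
\end{proof}

\section{A Set of Graph Rules that Always Stops}\label{sec:rules}

\subsection{The Rules}

We write rules with predicates of any positive arity.
A fact $\p P(v_1,\dots,v_k)$ is stored as a vertex of its own, with an edge labelled $(\p P,j)$ to each $v_j$.
The labels $l$, $l'$, $\approx$ and $\p{In}$ remain ordinary edges and loops.
In this way a formula $\textit{body}\to\exists\bar v.\,\textit{head}$ becomes a graph rule.
The vertex for a fact gets all its edges when it is created.
So the graph rule allows a step exactly when the body holds and no choice of $\bar v$ makes the head hold.
From now on we do not count the vertices that store facts.

The first rule is ${}\to\exists\varepsilon,\omega.\,\p{Root}(\varepsilon,\omega)$.
The fact $\p{Root}(\varepsilon,\omega)$ is silently added to every other body.
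The first rule is applied once, so we can speak of \emph{the} root $\varepsilon$ and \emph{the} sink $\omega$.
Below, $i$ ranges over $\{1,2\}$ and $\lambda$ over $\LL\cup\{\approx\}$.

\paragraph{Splitting cases.}
The fact $\p{Split}_i(s,x,y,s_1,s_0)$ divides the case $s$ according to the question whether $(x,y)\in q_i$.
The answer is yes in $s_1$ and no in $s_0$.
The sink stands for an impossible case, so we use the abbreviations
\[ \p{Yes}_i(s,x,y)=\p{Split}_i(s,x,y,s,\omega),\qquad \p{No}_i(s,x,y)=\p{Split}_i(s,x,y,\omega,s). \]
A new case collects the answers of its ancestors before it may be split itself.
\begin{align}
&\to\p{Ready}(\varepsilon)\\
\p{Ready}(s),\p{In}(x),\p{In}(y)&\to\p{Ask}_i(s,x,y),\p{Yes}_i(s,x,x),\p{Yes}_i(\omega,x,y)\label{r:ask}\\
\p{Ask}_i(s,x,y)&\to\exists s_1,s_0.\,\p{Split}_i(s,x,y,s_1,s_0)\label{r:split}\\
\p{Walk}(u,\varepsilon)&\to\p{Ready}(u)
\end{align}
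\begin{align}
\p{Split}_i(s,x,y,s_1,s_0)&\to\p{Walk}(s_1,s_1),\p{Walk}(s_0,s_0)\\
\p{Split}_i(s,x,y,s_1,s_0),\p{Walk}(u,s_1)&\to\p{Walk}(u,s),\p{Yes}_i(u,x,y)\label{r:walkyes}\\
\p{Split}_i(s,x,y,s_1,s_0),\p{Walk}(u,s_0)&\to\p{Walk}(u,s),\p{No}_i(u,x,y)\label{r:walkno}
\end{align}

\paragraph{Running the program.}
Give each predicate of $\Pi$, other than $\p{In}$ and the labels $l$, an extra first argument $s$.
For $\p{Yes}_i$ and $\p{No}_i$ this yields the abbreviations above.
In each clause, replace every subterm that is not a variable by a new variable $t$.
If the subterm has the function symbol $f$ and its arguments have become $\bar t$, describe it by the atom $\p{Is}_f(s,\bar t,t)$.
Constants of $\Pi$ count as function symbols without arguments.
Let $\alpha$ be the resulting head atom.
Let $\beta$ consist of $\p{Ready}(s)$, the resulting body, and the descriptions of all subterms of the body.
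We include rule~\eqref{r:need} for each non-variable subterm $f(\bar t)$ of each head, with $\delta$ describing its proper subterms.
We include rule~\eqref{r:clause} for each clause, with $\Delta$ describing all subterms of the head.
\begin{align}
\beta,\delta&\to\p{Need}_f(s,\bar t),\p{Is}_f(\omega,\bar t,\omega)\label{r:need}\\
\p{Need}_f(s,\bar t)&\to\exists t.\,\p{Is}_f(s,\bar t,t)\label{r:term}\\
\beta,\Delta&\to\alpha\label{r:clause}
\end{align}

\paragraph{Building decision trees.}
Let $\Theta$ abbreviate the conjunction of $\p{Split}_1(s,x,y,s_1,s_0)$, $\p{Tree}(s_1,c_1)$ and $\p{Tree}(s_0,c_0)$.
\begin{align}
\p{Name}_1(s,c)&\to\p{Tree}(s,c),\p{Pair}(c,\omega,c),\p{Pair}(\omega,c,c)\label{r:leaf}\\
\Theta&\to\exists c.\,\p{Tree}(s,c),\p{Pair}(c_1,c_0,c),\p{Pair}(c,\omega,c),\p{Pair}(\omega,c,c)\label{r:tree}
\end{align}

\paragraph{Evaluating them.}
The fact $\p{Val}_i(u,c,t)$ says that the tree $c$ yields the name $t$ when it is given the answers of $u$ about $q_i$.
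By $\p{Same}(\bar t,\bar t')$ we mean $\p{Same}$ in each coordinate.
\begin{align}
\p{In}(x)&\to\p{Same}(x,x)\\
\p{Is}_f(s,\bar t,t),\p{Is}_f(u,\bar t',t'),\p{Same}(\bar t,\bar t')&\to\p{Same}(t,t')\label{r:same}\\
\p{Own}(u,x,t)&\to\p{Val}_i(u,x,t)\label{r:own}\\
\p{Name}_1(s,c),\p{Name}_i(u,t),\p{Same}(c,t)&\to\p{Val}_i(u,c,t)\label{r:valleaf}\\
\Theta,\p{Pair}(c_1,c_0,c),\p{Yes}_i(u,x,y),\p{Val}_i(u,c_1,t)&\to\p{Val}_i(u,c,t)\label{r:valyes}\\
\Theta,\p{Pair}(c_1,c_0,c),\p{No}_i(u,x,y),\p{Val}_i(u,c_0,t)&\to\p{Val}_i(u,c,t)\label{r:valno}
\end{align}

\paragraph{Writing the output.}
The fact $\p{All}_\lambda(s,c,c')$ says that $c$ and $c'$ are related by $\lambda$ throughout the case $s$.
We read $\approx'$ as $\approx$.
\begin{align}
\p{In}(x)&\to\p{Cand}(x)\\
\p{Tree}(\varepsilon,c)&\to\p{Cand}(c)\\
\p{Cand}(c),\p{Cand}(c'),\p{Val}_1(u,c,t),\qquad&\notag\\
\p{Val}_2(u,c',t'),\p{Rel}_\lambda(u,t,t')&\to\p{All}_\lambda(u,c,c')\label{r:allbase}\\
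\p{Split}_i(s,x,y,s_1,s_0),\p{All}_\lambda(s_1,c,c'),\p{All}_\lambda(s_0,c,c')&\to\p{All}_\lambda(s,c,c')\label{r:allstep}\\
\p{All}_\approx(\varepsilon,c,c),\p{All}_\approx(\varepsilon,c',c'),\p{All}_\lambda(\varepsilon,c,c')&\to\lambda'(c,c')\label{r:out}
\end{align}
Call this set of rules $\PP_F$.

\subsection{Termination}

Consider any run of $\PP_F$ from $S^\bullet$.
Apart from the first rule, only rules~\eqref{r:split}, \eqref{r:term} and~\eqref{r:tree} create vertices.
We treat them in turn.
All claims about facts hold at every stage of the run, and are proved by induction on the number of steps.

The \emph{cases} are $\varepsilon$ and the vertices created by rule~\eqref{r:split}.
The sink is not a case.
The cases form a tree, in which $s$ is the parent of the new vertices $s_1$ and $s_0$.
Let $p(s)$ be the set of answers given on the path from $\varepsilon$ to $s$.
A world \emph{fits} $s$ if it agrees with $p(s)$.

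\begin{lemma}\label{lem:cases}
Every $\p{Split}$-fact is of one of three kinds:
\begin{enumerate}
\item[(a)] it was added by rule~\eqref{r:split};
\item[(b)] it is $\p{Yes}_i(s,x,x)$ for a case $s$, or a fact $\p{Yes}_i(s,x,y)$ or $\p{No}_i(s,x,y)$ that records an answer in $p(s)$;
\item[(c)] it is $\p{Split}_i(\omega,x,y,\omega,\omega)$.
\end{enumerate}
Rule~\eqref{r:split} is only applied to a case $s$ and a question with $x\neq y$ that $p(s)$ does not answer.
There are finitely many cases, and each is fitted by some world.
\end{lemma}
\begin{proof}
We add the following to the induction hypothesis.
The arguments of $\p{Ready}$ and $\p{Walk}$ are cases or $\omega$.
If $\p{Walk}(u,s)$ holds and $u$ is a case, then $s$ is $u$ or an ancestor of $u$, and all answers on the path from $s$ to $u$ are recorded at $u$.

Consider rule~\eqref{r:walkyes}; rule~\eqref{r:walkno} is symmetric.
If $u=\omega$, it adds a fact of kind~(c).
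If $u$ is a case, then so is $s_1$, and the split in the body has kind~(a) or~(b).
For kind~(a), the walk moves to the parent of $s_1$ and records the answer it passes.
For kind~(b) we have $s=s_1$, and the answer copied is trivial or belongs to $p(s_1)\subseteq p(u)$.
So the hypothesis is preserved.

It follows that a ready case $s$ has recorded all of $p(s)$.
Rule~\eqref{r:ask} adds $\p{Yes}_i(s,x,x)$ and $\p{Yes}_i(\omega,x,y)$ together with $\p{Ask}_i(s,x,y)$.
So the head of rule~\eqref{r:split} already holds if $s=\omega$, if $x=y$, or if $p(s)$ answers the question.
The tree of cases therefore has depth at most $2|V|^2$.
Each case is split at most once on each question, so the tree is finite.
No $p(s)$ answers a question twice or denies a pair $(x,x)$, so some world fits $s$.\qed
\end{proof}

A vertex $t$ created by rule~\eqref{r:term} is a \emph{term of $s$}.
It stands for the ground term $\gt t=f(\gt{\bar t})$, where $\gt x=x$ for $x\in V$.

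\begin{lemma}\label{lem:terms}
Let $s$ be a case and let $q$ fit $s$.
The facts added at $s$ by rules~\eqref{r:need}--\eqref{r:clause} have their other arguments in $V$ or among the terms of $s$.
Those added by rule~\eqref{r:clause} stand for facts of $\Pi(S,q)$.
Distinct terms of $s$ stand for distinct ground terms, and $s$ has finitely many terms.
The sink has no terms, and $\p{Name}_1(\omega,t)$ implies $t=\omega$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cases}, the answers recorded at $s$ are input facts for $q$.
By induction, a match of $\beta$ at $s$ thus stands for a ground instance of the clause whose body holds in $\Pi(S,q)$.
Its head then holds as well, and every term requested by rule~\eqref{r:need} is a subterm of that head.
Rule~\eqref{r:term} is applied at most once to the same $s$, $f$ and $\bar t$.
Hence $\gt\cdot$ is injective on the terms of $s$, and takes values among the subterms of the finite set $\Pi(S,q)$.

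The fact $\p{Need}_f(\omega,\bar t)$ is only added together with $\p{Is}_f(\omega,\bar t,\omega)$, so rule~\eqref{r:term} is never applied at the sink.
Thus $\p{Is}_f(\omega,\bar t,t)$ implies $t=\omega$.
The last claim follows because the argument of $\p{Name}_1$ in a head is not a variable.\qed
\end{proof}

We call $c$ a \emph{tree of $s$} if $\p{Tree}(s,c)$ holds.

\begin{lemma}\label{lem:stops}
The sink has no tree other than $\omega$, and rule~\eqref{r:tree} is only applied to splits of kind~(a).
Every run of $\PP_F$ from $S^\bullet$ is finite.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:terms}, rule~\eqref{r:leaf} gives the sink no other tree.
Every tree $c$ has the facts $\p{Pair}(c,\omega,c)$ and $\p{Pair}(\omega,c,c)$ from the step that makes it a tree.
If the split in $\Theta$ has kind~(b) or~(c), then $(s_1,s_0)$ is $(s,\omega)$ or $(\omega,s)$.
In the first situation $c_0=\omega$, and $c=c_1$ satisfies the head of rule~\eqref{r:tree}.
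In the second, $c=c_0$ does.
This proves the first sentence.

For a split of kind~(a), the rule is applied at most once for each pair of trees of the two children.
The other trees of a case are among its terms.
By induction from the deepest cases, each case has finitely many trees.
So the run creates finitely many vertices.
Every step adds a fact or an output edge that did not hold before, and there are finitely many of these.\qed
\end{proof}

\subsection{The Output}

A tree other than $\omega$ belongs to exactly one case $s$.
Such a tree $c$ assigns an $r$-name $c(r)$ to each reflexive relation $r$ that agrees with the answers in $p(s)$ about $q_1$.
If $c$ comes from rule~\eqref{r:leaf}, put $c(r)=\gt c$.
This is an $r$-name by Lemmas~\ref{lem:program} and~\ref{lem:terms}.
If $c$ was created by rule~\eqref{r:tree}, put $c(r)=c_1(r)$ if $(x,y)\in r$, and $c(r)=c_0(r)$ otherwise.
For other $r$, the value $c(r)$ is undefined.
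For $x\in V$ put $x(r)=\hat x$.
The \emph{candidates} are the elements of $V$ and the trees of $\varepsilon$.
Their values are defined for all reflexive $r$.

\begin{lemma}\label{lem:sound}
If $\p{All}_\lambda(s,c,c')$ holds for a case $s$, then $c$ and $c'$ are candidates, and $q\vDash\lambda(c(q_1),c'(q_2))$ for every world $q$ that fits $s$.
\end{lemma}
\begin{proof}
First, $\p{Same}(t,t')$ with $t,t'\neq\omega$ implies $\gt t=\gt{t'}$.
Indeed, if $t,t'\neq\omega$ in rule~\eqref{r:same}, then $s$ and $u$ are cases and no entry of $\bar t$ or $\bar t'$ is $\omega$.

Next, let $\p{Val}_i(u,c,t)$ hold for a case $u$.
Then $t$ is a term of $u$.
We claim that $c(q_i)=\gt t$ whenever $c\neq\omega$, $q$ fits $u$, and $c(q_i)$ is defined.
For rules~\eqref{r:own} and~\eqref{r:valleaf} this follows from Lemma~\ref{lem:terms} and the first paragraph.
For rules~\eqref{r:valyes} and~\eqref{r:valno}, consider the split in $\Theta$.
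\begin{itemize}
\item For kind~(a), neither $c_1$ nor $c_0$ is $\omega$.
So $c$ was created from $c_1$, $c_0$ and this split, and the rule follows the definition of $c(q_i)$.
\item For kind~(b), one of $c_1,c_0$ is $\omega$, and the other is $c$ itself, a tree of $s$.
If the rule uses the value of $c$, it adds nothing.
If it uses the value of $\omega$, then $q_i$ contradicts the answer recorded at $s$.
As $q_i$ is reflexive, this answer is in $p(s)$, so $c(q_i)$ is undefined.
\item For kind~(c), we have $c=\omega$.
\end{itemize}

Only candidates satisfy $\p{Cand}$.
The lemma now follows for rule~\eqref{r:allbase} from the claim and Lemmas~\ref{lem:program} and~\ref{lem:terms}.
In rule~\eqref{r:allstep}, a split of kind~(b) adds nothing.
For kind~(a), each world that fits $s$ fits $s_1$ or $s_0$.\qed
\end{proof}

\begin{lemma}\label{lem:complete}
At the end of a maximal run the following hold.
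\begin{enumerate}
\item Every function that assigns an $r$-name to each reflexive $r$ is given by a tree of $\varepsilon$.
\item If $c,c'$ are candidates and $q\vDash\lambda(c(q_1),c'(q_2))$ for all worlds $q$, then $\p{All}_\lambda(\varepsilon,c,c')$ holds.
\end{enumerate}
\end{lemma}
\begin{proof}
All rules are maintained.
So every case $s$ is ready, and has a split for every question.
If $x\neq y$ and $p(s)$ does not answer the question, this split has kind~(a) by Lemma~\ref{lem:cases}.
Moreover, each fact that $\Pi$ derives from $S$ and the answers recorded at $s$ is present at $s$.
This follows by induction on its derivation, using rules~\eqref{r:need}--\eqref{r:clause} and the injectivity of $\gt\cdot$.

For the first claim, consider the cases $s$ for which $p(s)$ only has answers about $q_1$.
We show that some tree of $s$ gives the function on the relations that agree with $p(s)$, by induction on the number of open questions about $q_1$.
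If none is open, there is one such relation $r$.
All $r$-names are then present at $s$, since their derivations need no answers about $q_2$, and rule~\eqref{r:leaf} makes them trees.
Otherwise take a split on an open question, and combine the trees of its two children by rule~\eqref{r:tree}.

For the second claim, let $u$ be a case with no open questions, and let $q$ be the world that fits it.
All of $\Pi(S,q)$ is present at $u$.
Any two terms that stand for the same ground term satisfy $\p{Same}$.
Let $d$ be an element of $V$ or a tree for which $d(q_i)$ is defined.
By induction on $d$, rules~\eqref{r:own}--\eqref{r:valno} give $\p{Val}_i(u,d,t)$ for the term $t$ of $u$ that stands for $d(q_i)$.
So rule~\eqref{r:allbase} gives $\p{All}_\lambda(u,c,c')$.
Rule~\eqref{r:allstep} carries this to all cases, by induction on the number of open questions.\qed
\end{proof}

\begin{theorem}\label{thm:realise}
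Every computable extension functor $F$ is realised, in the sense of Definition~\ref{def:realise}, by a finite set of graph rules.
\end{theorem}
\begin{proof}
We take $\PP_F$, whose runs are finite by Lemma~\ref{lem:stops}.
Consider the end of a maximal run.
By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, candidates $c,c'$ satisfy
\[ \p{All}_\lambda(\varepsilon,c,c')\quad\Longleftrightarrow\quad q\vDash\lambda(c(q_1),c'(q_2))\text{ for all proper }q.\tag{$*$} \]
Say that $c$ \emph{represents} a vertex $e$ of $F(S)$ if $c(r)$ denotes $F(\pi_r)(e)$ for every equivalence relation $r$.
Let $r_0$ be equality on $V$, so that $F(\pi_{r_0})$ is an isomorphism.
Then a candidate represents at most one vertex.
Each $x\in V$ represents itself, because $F(\pi_r)$ extends $\pi_r$.
Every vertex of $F(S)$ is represented, by the first claim of Lemma~\ref{lem:complete}; use $\p{nil}$ where $r$ is not an equivalence relation.

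Suppose that $\p{All}_\approx(\varepsilon,c,c)$ holds.
By $(*)$ for $q=(r_0,r_0)$, the name $c(r_0)$ denotes $F(\pi_{r_0})(e)$ for some $e$.
By $(*)$ for the worlds $(r_0,r)$, the candidate $c$ represents $e$.

Conversely, let $c$ and $c'$ represent $e$ and $e'$.
As $F$ preserves composition, the right side of $(*)$ says that $F(\pi_r)(e)$ and $F(\pi_r)(e')$ are related by $\lambda$ for every equivalence relation $r$.
Each $F(\pi_r)$ is an embedding and one of them is an isomorphism.
So this holds exactly if $e$ and $e'$ are related by $\lambda$ in $F(S)$, where $\approx$ means equality.

By rule~\eqref{r:out}, the output vertices are exactly the candidates that represent a vertex.
Sending each to the vertex it represents gives the required map $\nu$.\qed
\end{proof}

No rule of $\PP_F$ adds an edge with a label in $\LL\cup\{\p{In}\}$.
Inserting such edges therefore never makes an earlier step illegal.
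So a user may also supply $S^\bullet$ piece by piece while the run is under way, with the same guarantees.

\begin{corollary}\label{cor:main}
For a finite set of graph rules $\RR$ over $\LL$, the following are equivalent.
\begin{enumerate}
\item $\RR$ is finitary.
\item Some computable extension functor sends every finite graph to a least consequence graph of it.
\item There is a finite set of graph rules with helper labels such that, for every finite graph $S$ over $\LL$, all runs from $S^\bullet$ are finite, and the output of each maximal run is a least consequence graph of $S$ for $\RR$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:functor} leads from the first statement to the second.
Given the second, realise the functor $F$ by Theorem~\ref{thm:realise}.
The output $\nu^*F(S)$ contains $S$, and is a consequence graph by Lemma~\ref{lem:closure}.
It is least because $\nu$ embeds it in $F(S)$ and fixes $S$.
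The third statement implies the first because the output is finite.\qed
\end{proof}

\section{A Proof that Combining Rules Is Not Enough}\label{sec:negative}

Besides ordinary steps, Joosten allows \emph{weak pushout steps} from $G$ to a graph $G'$ containing $G$.
Such a step belongs to a rule $(A,B)$ and an embedding $f:A\to G$.
We only use one of its defining properties: if $g:G\to H$ is an embedding and $gf$ extends to $B$, then $g$ extends to $G'$.
Ordinary steps have this property.

Let $\LL=\{\la,\lb,\ls,\lend,\id,\top,\bot\}$, and let $\TT$ consist of four sentences:
\begin{align}
\la\cmp\lb\cmp\ls&\sqsubseteq\la\cmp\lb\tag{T1}\\
\la\conv\cmp\la\cmp\lb\cmp\lend&\sqsubseteq\la\cmp\lb\tag{T2}\\
\la\cmp\lb\cmp\lend&\sqsubseteq\la\cmp(\la\sqcap\id)\cmp\top\tag{T3}\\
(\la\sqcap\id)\cmp\top&\sqsubseteq\lb\tag{T4}
\end{align}
Read $\la$ as `has the assistant' and $\lb$ as `is based at'.
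Whoever has an assistant at a site needs one at each next site along $\ls$.
Once an $\lend$-edge is reached, all these assistants need assistants of their own.
At that point there is also an assistant who assists itself and is based everywhere.
This one makes the others redundant, but saturation has already created them.

\begin{lemma}\label{lem:small}
The set $\RR_\TT$ is finitary.
A graph with $n\geq1$ vertices has a least consequence graph with at most $n+n^2$ vertices.
\end{lemma}
\begin{proof}
Let $S$ have $n\geq 1$ vertices, and let $U$ be any least consequence graph of $S$.
Let $\rho:U\to Q$ be its quotient by $\id$.
Then $U=\rho^*Q$, the sentences hold in $Q$, and $\id$ is the identity there.
Put $X=\rho(V(S))$.
Call a vertex of a graph \emph{served} if it has an $\la$-successor with an $\la$-loop.

We build a graph $C$ from the subgraph of $Q$ induced on $X$.
For each $d\in X$ that is served in $Q$, add a vertex $w_d$ with edges $(\la,d,w_d)$ and $(\la,w_d,w_d)$.
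For each other $d\in X$, and each $x\in X$ such that $(d,x)$ is in $\la\cmp\lb$ in $Q$, add a vertex $t_{d,x}$ with edges $(\la,d,t_{d,x})$ and $(\lb,t_{d,x},x)$.
Finally add all $\id$-loops, all $\top$-edges, and $\lb$-edges from each vertex with an $\la$-loop to all vertices.
Choosing witnesses for the new vertices and using (T4), we get an embedding $h:C\to Q$ that fixes $X$.

Sentence (T4) holds in $C$ by construction.
If $(d,y)$ is in the left side of (T3), then $d$ is in $X$ or is some $w_{d'}$, and $h(d)$ is served in $Q$.
So $d$ is served in $C$, which proves (T3).
It also shows that no vertex $t_{d,x}$ exists for this $d$.

Now let $(v,y)$ be in the left side of (T1) or (T2).
Then $y\in X$.
The vertex $v$ is not of the form $t_{d,x}$: for (T1) because $v$ has an $\la$-successor, and for (T2) by the previous paragraph.
If $v$ is served in $C$, then $(v,y)$ is in $\la\cmp\lb$.
Otherwise $v$ is in $X$ and is not served in $Q$.
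As the sentence holds in $Q$, the vertex $t_{v,y}$ exists, and again $(v,y)$ is in $\la\cmp\lb$.

So $C$ is a consequence graph.
Let $\nu$ be $\rho$ on $V(S)$ and the identity on the new vertices of $C$.
Then $\nu^*C$ is a consequence graph that contains $S$ and has at most $n+n^2$ vertices.
Since $U=\rho^*Q$, the map $h\nu$ lifts to an embedding $\nu^*C\to U$ that fixes $S$.
Hence $\nu^*C$ is least.
For the empty graph, use a least consequence graph of a single vertex without edges.\qed
\end{proof}

\begin{theorem}\label{thm:negative}
Let $\RR$ be any finite set of graph rules over $\LL$ that are maintained in all models of $\TT$.
There is a finite graph from which no finite sequence of weak pushout steps for $\RR$ reaches a consequence graph for $\RR_\TT$.
\end{theorem}
\begin{proof}
Choose $m\geq1$ such that each left side in $\RR$ has at most $m$ vertices.
Let $P$ be the graph with an $\ls$-path $x_0,\dots,x_m$ and the edge $(\lend,x_m,x_0)$.
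Let $S$ be $P$ with two more vertices $d,t$ and the edges $(\la,d,t)$ and $(\lb,t,x_0)$.

In a graph containing $S$, the \emph{class} of a vertex is its connected component under $\id$-edges, taken in either direction.
A vertex is \emph{reachable} if we get to it from $d$ by following $\la$-edges and moving within classes.
It is a \emph{leaf} if no vertex of its class has an outgoing $\la$-edge.

A consequence graph for $\RR_\TT$ that contains $S$ has no reachable leaf.
Indeed, $(d,x_0)$ is in $\la\cmp\lb$.
If $(v,x_0)$ is in $\la\cmp\lb$, then so is $(v,x_m)$ by (T1), and then so is $(v',x_0)$ for each $\la$-successor $v'$ of $v$ by (T2).
The property also passes to the class of $v$.
So every reachable vertex has an $\la$-successor.

We define some standard graphs by giving their remaining edges.
\begin{itemize}
\item $H_0$ is $P$ with a vertex $w$ that has an $\la$-loop and $\lb$-edges to all vertices.
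\item $H_1$ adds a vertex $\delta$, the edge $(\la,w,\delta)$, and $\lb$-edges from $w$ and $\delta$ to all vertices of $H_1$.
\item For $j<m$, the graph $H_2^j$ adds to $H_1$ a vertex $\tau$, the edges $(\la,\delta,\tau)$ and $(\lb,w,\tau)$, and the edges $(\lb,\tau,x_i)$ for $i\leq j$.
\item $K^j$ is $H_2^j$ without the edge $(\ls,x_j,x_{j+1})$.
\end{itemize}
In $K^j$, the relation $\la\cmp\lb$ joins $w$ to every vertex and $\delta$ to $x_0,\dots,x_j$, and has no other pairs.
The relation $\la\cmp\lb\cmp\lend$ is $\{(w,x_0)\}$.
It follows that $K^j$ is a model of $\TT$.
Sending $\delta$ and $\tau$ to $w$ embeds $H_2^j$ in $H_0$.

We show that weak pushout steps preserve the following property: the graph embeds in $H_0$ and has a reachable leaf.
The graph $S$ has this property, with the leaf $t$.
Let $G$ have it, with the embedding $h$ and the leaf $v$.
All reachable vertices are sent to $w$ by $h$.
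Change $h$ so that it sends the class of $v$ to $\delta$.
As no $\la$-edge starts in this class, the result is an embedding $g:G\to H_1$.

Consider a step from $G$ to $G'$, for a rule $(A,B)\in\RR$ and $f:A\to G$.
The image of $gf$ misses one of the $m+1$ vertices $x_i$.
So $gf$ embeds $A$ in some $K^j$.
This graph is a model, so $gf$ extends to an embedding of $B$ in $K^j$, and hence in $H_2^j$.
Therefore $g$ extends to $g':G'\to H_2^j$, and $G'$ embeds in $H_0$.

If $v$ is still a leaf in $G'$, we are done.
Otherwise a vertex in its class has an $\la$-successor $v'$, which is reachable.
The map $g'$ is constant on classes, and $\tau$ is the only $\la$-successor of $\delta$.
So $g'$ sends the class of $v'$ to $\tau$.
As $\tau$ has no $\la$-successor, $v'$ is a leaf.\qed
\end{proof}

The theorem applies to every finite rule set over $\LL$ that is equivalent to $\RR_\TT$.
In particular, it applies to every set obtained by combining rules as in~\cite[Section~5.2]{Joosten}.

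\section{Conclusion}\label{sec:conclusion}

If every finite graph has a finite least consequence graph, then these graphs can be chosen as the values of one computable functor.
Any computable extension functor can be evaluated by saturation, in any order, given marked input, helper labels and separate labels for the output.
In this setting, deleting redundant vertices is not needed to find the finite models of a finitary rule set.
Within the original labels, no equivalent finite set of rules is guaranteed to find them.

Our constructions are far too large for use in an implementation, and we make no claim that their size is optimal.
We have also not settled whether input and output can share their labels, that is, whether every finitary rule set has a conservative extension on which Joosten's Algorithm~1 stops for all finite inputs over the original labels.
The rules would then also act on their own output, which leads to the question whether the functor of Theorem~\ref{thm:functor} can be chosen to be a monad.

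\end{document}
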